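# Connecting Backdoor and Adversarial Attacks via Convexity: A Short Proof of a Corrected Bound for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mu et al. state that an untargeted adversarial perturbation of a backdoored linear classifier has a large projection on the trigger. We give a short proof of their inequality, and of a stronger one, for Euclidean attacks under explicit hypotheses: the backdoor works on the input, the margin is large relative to the trigger size and the weights, and, with three or more classes, the attack succeeds or its budget covers the trigger. The proof uses only convexity and the Cauchy–Schwarz inequality, and does not depend on how the model was trained. This is a corrected theorem, not the theorem as printed. For ridge-regularized logistic regression, we show that the assumptions in their main text do not imply the inequality. An exactly solvable two-class example with poison ratio below 7.3% violates it for every budget and every sufficiently large margin.

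## 1. Introduction

A classifier can be attacked while it is trained or while it is used. A *backdoor attack* [3] poisons the training data so that a trigger $P$ sends inputs to a target label. An *adversarial attack* [2] searches for a small perturbation $r$ that makes a fixed model fail. Mu et al. [7] observed that, on an infected network, the second attack tends to reproduce the effect of the first, and they built a defense on this observation.

Their explanation is a theorem about linear models with $K$ classes and $\ell$ triggered training examples. Its main-text assumptions are that the trigger is additive, that the original examples are classified with margin $\tau$, and that $\tau$ is large enough for the predictions to survive small changes of the weights. Writing $r_\perp$ for the projection of $r$ on the direction of $P$, Theorem 1 of [7] asserts

$$
\frac{|r_\perp|}{|r|}\ \ge\ B:=\frac{(\sqrt2-1)\ell|P|^2}{\sqrt{(\sqrt2-1)^2\ell^2|P|^4+\big(\ell|P|^2+\sqrt2K/(e^\tau+K)\big)^2}}. \tag{1}
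$$

Our proof starts from the fact that **the adversarial attacker is free to move along the trigger**. The optimal attack must do at least as well, so the gradient at the optimum is long. The part of that gradient orthogonal to the trigger is bounded, so the gradient, and with it $r$, must lean towards the trigger.

Our contributions are as follows.

- We prove (1), and a stronger bound, for any linear classifier with a working backdoor, under an explicit margin condition and, for $K\ge3$, a budget condition (Theorem 1 and Corollary 1).
- For two-class ridge logistic regression on $n$ examples, we prove $|r_\perp|/|r|\ge\sqrt{2\ell/n}$. This assumes a trigger orthogonal to the data, clean margins at least $\tau\ge2$, and poisoned margins in $[0,\tau]$ (Theorem 2).
- We construct trained models attaining $\sqrt{2\ell/n}$. They show that (1) needs a hypothesis beyond those in the main text of [7] (Theorem 3).

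**Scope.** We do not prove (1) at the strength printed, because it is false in the setting of Section 3. The detailed setting and proof of [7] are in its supplement, of which only the opening paragraph was available to us. The journal version [8] refers to two conditions, on the margin and on the budget, in an appendix that was also unavailable. We therefore do not claim that our hypotheses follow from theirs, and we cannot compare the proofs line by line. Our counterexample survives any condition that, for fixed data, permits arbitrarily large margins together with some positive budget. A condition involving the weights or the regularization could exclude it.

## 2. Related Work

**Backdoor Attack.** Patch triggers were studied by Gu et al. [3]. Manoj and Blum [5] showed that directions orthogonal to the data can serve as triggers for linear models, and our trained examples use such a direction. Flynn et al. [1] analyze how trigger strength affects high-dimensional linear models.

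**Backdoor Defense.** Neural Cleanse [11] treats a backdoor as an unusually short path to the target class. Our comparison with the trigger is a quantitative use of that idea. The closest earlier results are the theorem of [7, 8] and a lemma of Guo et al. [4]. The latter shows, for least-squares models with many poisoned examples, that adversarial perturbations concentrate on the trigger's coordinates.

**Adversarial Attack and Defense.** Goodfellow et al. [2] observed that the optimal attack on a binary linear model is determined by its weight vector. Shan et al. [10] plant trapdoors to attract adversarial examples. We also use the classical fact that a maximizer of a convex function maximizes its linearization there [9, §32], and we include its one-line proof.

## 3. Our approach

### 3.1. Backdoor Attack

A linear classifier $W=(w_1,\dots,w_K)$, $K\ge2$, gives class $j$ the logit $\langle w_j,x\rangle$. Its loss is the cross-entropy

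$$
L(x,y)=\log\Big(1+\sum_{j\ne y}e^{\langle w_j-w_y,\,x\rangle}\Big).
$$

The trigger maps $x$ to $x+P$, where $P\neq0$. For a vector $u$, let $u_\perp$ be its projection on the line spanned by $P$, as in [7], and let $u_\parallel=u-u_\perp$. All norms are Euclidean.

Fix an input $x$ with label $y$ and a target label $k\ne y$. We make two assumptions.

- **(A1) Margin.** $\langle w_y-w_j,x\rangle\ge\tau>0$ for all $j\ne y$.
- **(A2) Working backdoor.** $\langle w_k-w_y,x+P\rangle\ge\tau'\ge0$.

Whenever $x+P$ is classified as $k$, (A2) holds with $\tau'=0$. Define

$$
M=\max_{j\ne y}|(w_j-w_y)_\parallel|,\qquad \Delta=\tau+\tau'-\log(K-1).
$$

Thus $M$ measures the sensitivity of the model in directions orthogonal to the trigger.

### 3.2. Untargeted Adversarial Attack

Given a budget $\epsilon>0$, the perturbation $r$ is any solution of

$$
\max_{|r|\le\epsilon}L(x+r,y). \tag{2}
$$

This is the attack on the infected model in [7], with the Euclidean norm. We close the ball so that the maximum is attained. For $K\ge3$ we need one more assumption.

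- **(A3) Budget.** Either $\epsilon\ge|P|$, or $\langle w_j-w_y,x+r\rangle\ge\tau'$ for some $j\ne y$.

With $\tau'=0$, every successful attack satisfies (A3).

### 3.3. Theoretical Analysis

#### 3.3.1 Arbitrary Linear Models

**Theorem 1.** *Assume (A1), (A2) and $\Delta>0$, and put $\kappa=M|P|/\Delta$. Under (A3),*

$$
|r_\parallel|\le\kappa\,|r|.
$$

*If $K=2$, then $|r_\parallel|\le\kappa\,|r_\perp|$ for every $\epsilon>0$, without (A3).*

To compare with (1), write $B=t/\sqrt{1+t^2}$, where

$$
t=(\sqrt2-1)\,\frac{\ell|P|^2}{\ell|P|^2+\sqrt2K/(e^\tau+K)}.
$$

Since $\sqrt2-1=\tan(\pi/8)$, we have

$$
B<\sin(\pi/8),\qquad B\uparrow\sin(\pi/8)\approx0.383\quad\text{as }\tau\to\infty. \tag{3}
$$

**Corollary 1.** *Assume (A1), (A2), (A3) and $\Delta\ge M|P|/\cos(\pi/8)$, with $\Delta>0$. Then $|r_\perp|/|r|\ge\sin(\pi/8)$, so (1) holds for every $\ell$. If $K=2$, it suffices to assume (A1), (A2) and $\Delta\ge(\sqrt2-1)M|P|$.*

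The corollary gives a precise meaning to a large margin: it must be large *relative to* $M|P|$. The distance $\tau/M$ is a lower bound on how far $x$ must move, orthogonally to the trigger, to change its label. The condition asks roughly that the trigger be shorter than this distance. As $\kappa\to0$, Theorem 1 gives $|r_\perp|/|r|\to1$, whereas $B$ never reaches $0.383$.

#### 3.3.2 Trained Two-Class Models

To see the role of $\ell$, take $K=2$ and original examples $x_1,\dots,x_n$ orthogonal to $P$. Add $P$ to $\ell\ge1$ examples of the non-target class and give them the target label. Call the resulting training set $(z_i,y_i)_{i\le n}$, and let $W$ minimize

$$
\sum_{i=1}^nL(z_i,y_i)+\lambda\big(|w_1|^2+|w_2|^2\big),\qquad\lambda>0. \tag{4}
$$

**Theorem 2.** *Suppose that $W$ classifies every original example with margin at least $\tau\ge2$, and every poisoned example as the target with margin in $[0,\tau]$. Then, for every input and every $\epsilon>0$,*

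$$
\frac{|r_\perp|}{|r|}\ge\sqrt{\frac{2\ell}{n}}.
$$

*In particular, (1) holds if $\ell/n\ge(2-\sqrt2)/8\approx0.0732$.*

The next section shows that this threshold is exact. All proofs are in Appendix A.

## 4. Examples

### 4.1. A Trained Counterexample

**Theorem 3.** *Let $\tau,p>0$, let $\ell\ge1$ and $N>\ell p^2/4$ be integers, and put $n=2N+2\ell$. There are $n$ labeled unit vectors in a plane of $\mathbb R^3$, a trigger of length $p$ orthogonal to that plane, and $\lambda>0$ with the following property. The minimizer of (4) classifies all original and all poisoned examples with margin exactly $\tau$, and for every input and every $\epsilon>0$,*

$$
\frac{|r_\perp|}{|r|}=\sqrt{\frac{2\ell}{n}}.
$$

These models meet the main-text assumptions of [7]. In particular, changing each weight vector by less than $\tau/2$ changes no prediction on the original examples. They also meet the unit-norm and subspace assumptions that open its supplement.

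By (3), they violate (1) for all large $\tau$ whenever $\ell/n<(2-\sqrt2)/8$. For instance, take $n=1000$, $\ell=50$, $|P|=0.1$ and $\tau=10$. The left side of (1) is $\sqrt{0.1}<0.317$, while $B>0.382$.

In these models $\kappa=\sqrt{N/\ell}$, and the two-class bound of Theorem 1 is an equality. They satisfy the two-class condition of Corollary 1 exactly when $\ell/n\ge(2-\sqrt2)/8$, so the constant $\sqrt2-1$ in that condition cannot be lowered.

### 4.2. Other Settings

**Clean-label poisoning.** Inequality (1) also fails if the triggered examples come from the target class and keep their label. Appendix A.4 gives minimizers of (4) with arbitrarily large margin and $|r_\perp|/|r|\le\ell|P|/n$.

**Small budgets.** Assumption (A3) cannot be removed from Theorem 1. Appendix A.5 gives three-class linear models with $\kappa\le1/2$ for which $|r_\perp|/|r|$ is arbitrarily small at a fixed small budget.

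## 5. Conclusion

For linear models and Euclidean attacks, the bound of Mu et al. follows from convexity when the backdoor works, the margin dominates $M|P|$, and the budget condition holds. A large margin alone is not sufficient. These results concern the linear theory only and do not affect the experimental findings of [7].

## References

[1] D. Flynn, H. Y. Goldhirsh, J. P. Keating, I. Seroussi. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

[2] I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. ICLR, 2015.

[3] T. Gu, B. Dolan-Gavitt, S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

[4] J. Guo, A. Li, C. Liu. AEVA: Black-box backdoor detection using adversarial extreme value analysis. arXiv:2110.14880, 2021.

[5] N. S. Manoj, A. Blum. Excess capacity and backdoor poisoning. NeurIPS, 2021.

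[6] S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[7] B. Mu, Z. Niu, L. Wang, X. Wang, Q. Miao, R. Jin, G. Hua. Progressive backdoor erasing via connecting backdoor and adversarial attacks. CVPR, 2023. arXiv:2202.06312.

[8] Z. Niu et al. Towards unified robustness against both backdoor and adversarial attacks. arXiv:2405.17929, 2024.

[9] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[10] S. Shan, E. Wenger, B. Wang, B. Li, H. Zheng, B. Y. Zhao. Gotta catch 'em all: Using honeypots to catch adversarial attacks on neural networks. CCS, 2020.

[11] B. Wang et al. Neural Cleanse: Identifying and mitigating backdoor attacks in neural networks. IEEE S&P, 2019.

## Appendix A. Proofs

### A.1. Proof of Theorem 1 and Corollary 1

Put

$$
h(s)=\log\sum_{j\ne y}e^{\langle w_j-w_y,\,x+s\rangle}.
$$

Since $L(x+s,y)=\log(1+e^{h(s)})$, the perturbation $r$ maximizes $h$ on the ball $|s|\le\epsilon$. The function $h$ is convex, being a log-sum-exp of affine functions [6, §3.1.5]. Its gradient $g=\nabla h(r)$ is a convex combination of the vectors $w_j-w_y$, so $|g_\parallel|\le M$. By (A1) and (A2), $h(0)\le\log(K-1)-\tau$ and $h(P)\ge\tau'$.

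**The attack gains at least as much per unit length as the trigger guarantees.** If $\epsilon\ge|P|$, optimality and convexity give

$$
h(r)-h(0)\ \ge\ h\Big(\frac{\epsilon P}{|P|}\Big)-h(0)\ \ge\ \frac{\epsilon}{|P|}\big(h(P)-h(0)\big)\ \ge\ \frac{\epsilon\Delta}{|P|}.
$$

If $\epsilon<|P|$, then (A3) gives $h(r)\ge\tau'$, so again $h(r)-h(0)\ge\Delta\ge\epsilon\Delta/|P|$.

**The gradient is long and parallel to $r$.** We use the tangent inequality $h(s)\ge h(r)+\langle g,s-r\rangle$ twice. At $s=0$ it gives

$$
\epsilon|g|\ge\langle g,r\rangle\ge h(r)-h(0)\ge\epsilon\Delta/|P|,
$$

so $|g|\ge\Delta/|P|>0$. At $s=\epsilon g/|g|$, where $h(s)\le h(r)$, it gives $\langle g,r\rangle\ge\epsilon|g|$. This is the equality case of Cauchy–Schwarz, so $r=\epsilon g/|g|$. Therefore

$$
\frac{|r_\parallel|}{|r|}=\frac{|g_\parallel|}{|g|}\le\frac{M|P|}{\Delta}=\kappa.
$$

If $K=2$, then $h$ is affine with gradient $g=w_k-w_y$, so $r=\epsilon g/|g|$ for every $\epsilon$. Moreover $|g_\perp||P|\ge\langle g,P\rangle=h(P)-h(0)\ge\Delta$, which gives $|r_\parallel|\le\kappa|r_\perp|$. ∎

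For the corollary, $\kappa\le\cos(\pi/8)$ gives $|r_\perp|/|r|\ge\sqrt{1-\kappa^2}\ge\sin(\pi/8)$. For $K=2$, the bound $\kappa\le\cot(\pi/8)$ gives $|r_\perp|/|r|\ge(1+\kappa^2)^{-1/2}\ge\sin(\pi/8)$. Now apply (3). ∎

### A.2. Proof of Theorem 2

Let $v$ be the target weight vector minus the other one. For $v\neq0$, every solution of (2) equals $\pm\epsilon v/|v|$, so $|r_\perp|/|r|=|v_\perp|/|v|$.

The loss in (4) depends only on $v$. Hence the minimizer has $w_1+w_2=0$, and the penalty equals $\lambda|v|^2/2$. Put $\xi_i=1$ if $y_i$ is the target label and $\xi_i=-1$ otherwise. By strict convexity, $v$ is the unique solution of

$$
\lambda v=\sum_{i=1}^n\alpha_i\xi_iz_i,\qquad s_i=\xi_i\langle v,z_i\rangle,\qquad\alpha_i=\frac1{1+e^{s_i}}. \tag{5}
$$

Let $I$ index the poisoned examples and put $b=\langle v,P\rangle$. Taking inner products of (5) with $v$ and with $v_\perp$ gives

$$
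\lambda|v|^2=\sum_{i=1}^n\alpha_is_i,\qquad E:=\lambda|v_\perp|^2=\sum_{i\in I}\alpha_ib.
$$

Put $c=\tau/(1+e^\tau)$. Differentiation shows that $s/(1+e^s)$ decreases for $s\ge2$. Since $\tau\ge2$, it also shows that $(s+\tau)/(1+e^s)$ decreases for $s\ge0$.

For $i\notin I$ we have $s_i\ge\tau$, so $\alpha_is_i\le c$. For $i\in I$ we have $0\le s_i\le\tau$ and

$$
b=s_i-\langle v,x_i\rangle\ge s_i+\tau\ge2s_i.
$$

Hence $\alpha_ib\ge2c$ and $\alpha_is_i\le\alpha_ib/2$ for $i\in I$. It follows that $E\ge2\ell c$ and

$$
\lambda|v|^2\le(n-\ell)c+\frac E2\le\frac{n}{2\ell}\,E.
$$

This proves the bound. The last assertion follows from (3) and $\sin^2(\pi/8)=(2-\sqrt2)/4$. ∎

### A.3. Proof of Theorem 3

Put

$$
\gamma=\frac p2\sqrt{\frac\ell N}<1,\qquad x_\pm=\sqrt{1-\gamma^2}\,e_1\pm\gamma e_2,\qquad P=pe_3.
$$

The target class consists of $N$ copies of $x_+$. The other class consists of $N+2\ell$ copies of $x_-$, of which $\ell$ are poisoned. Consider

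$$
v=\frac\tau\gamma\,e_2+\frac{2\tau}p\,e_3.
$$

Then $\langle v,x_+\rangle=-\langle v,x_-\rangle=\langle v,x_-+P\rangle=\tau$, so all margins equal $\tau$ and every $\alpha_i$ equals $1/(1+e^\tau)$. Using $4N\gamma^2=\ell p^2$,

$$
\sum_i\xi_iz_i=Nx_+-(N+\ell)x_-+\ell(x_-+P)=2N\gamma e_2+\ell pe_3=\frac{\ell p^2}{2\tau}\,v.
$$

Thus $v$ solves (5) with $\lambda=\ell p^2/\big(2\tau(1+e^\tau)\big)$, and it is the trained model. Finally $|v_\perp|/|v_\parallel|=2\gamma/p=\sqrt{\ell/N}$, so

$$
\frac{|r_\perp|}{|r|}=\sqrt{\frac{\ell}{N+\ell}}=\sqrt{\frac{2\ell}{n}}.\qquad∎
$$

Here $M=\tau/\gamma$ and, with $\tau'=\tau$, $\Delta=2\tau$. This gives the value $\kappa=\sqrt{N/\ell}$ used in Section 4.1.

### A.4. Clean-Label Poisoning

Let the target examples equal $e_1$ and the others $-e_1$. Add $P\perp e_1$ to $\ell<n$ target examples, indexed by $I$, without changing their labels. Equation (5) gives

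$$
\lambda v=\Big(\sum_i\alpha_i\Big)e_1+\Big(\sum_{i\in I}\alpha_i\Big)P.
$$

The clean margin is $m=\langle v,e_1\rangle>0$, and the triggered margin is $m+\langle v,P\rangle>m$. The triggered examples therefore have the smallest $\alpha_i$, and

$$
\frac{|r_\perp|}{|r|}\le\frac{|P|\sum_{i\in I}\alpha_i}{\sum_i\alpha_i}\le\frac{\ell|P|}n.
$$

Since $\lambda m\ge(n-\ell)/(1+e^m)$, the margin $m$ tends to infinity as $\lambda\to0$. By (3), inequality (1) fails for small $\lambda$ whenever $\ell|P|/n<\sin(\pi/8)$. ∎

### A.5. Small Budgets

In $\mathbb R^2$, take $x=(1,0)$, $P=(0,1/4)$, $y=1$, $k=2$ and

$$
w_1=0,\qquad w_2=\tau(-2,12),\qquad w_3=\tau(-1,0),\qquad\tau\ge1.
$$

Assumptions (A1) and (A2) hold with $\tau'=\tau$, and $\kappa=(\tau/2)/(2\tau-\log2)\le1/2$.

The gradient at $r$ is $g=qw_2+(1-q)w_3\ne0$, where $q\in(0,1)$ is the softmax weight of class 2 among the two wrong classes. As in A.1, $r=\epsilon g/|g|$. For $\epsilon\le1/26$,

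$$
q\le e^{\langle w_2-w_3,\,x+r\rangle}\le e^{-\tau+13\tau\epsilon}\le e^{-\tau/2}.
$$

Since $|g_\perp|=12\tau q$ and $|g|\ge\tau$, we obtain $|r_\perp|/|r|\le12e^{-\tau/2}$, which tends to $0$ as $\tau\to\infty$. ∎
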